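# A SHORT PROOF OF THE ALBER–BUTNARIU–KASSAY STABILITY THEOREM FOR REGULARIZED MAXIMAL MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a solvable inclusion $f\in Ax$, where $A$ is maximal monotone on a reflexive, strictly convex, smooth Banach space with the Kadec-Klee property. Alber, Butnariu and Kassay proved that the regularized solutions $x^k=(A^k+\alpha_kJ^\mu)^{-1}f^k$ converge strongly to the minimal norm solution as $\alpha_k\to0$. Their assumptions are that the maximal monotone operators $A^k$ and the vectors $f^k$ approach the data in a Mosco type sense, and that every solution is a strong limit of points with residuals $o(\alpha_k)$. We prove this theorem with one estimate and one subsequence argument. No preliminary boundedness theorem and no special treatment of zero limits are needed. The proof works for every gauge $\mu$ and uses the residual condition at the minimal norm solution only.

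**Key words:** Maximal monotone inclusion, Browder-Tikhonov regularization, duality mapping, Mosco convergence, minimal norm solution.

**Mathematics Subject Classification:** Primary: 47J06, 47A52; Secondary: 47H05, 47H14.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space with dual $X^*$, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. We assume that $X$ is reflexive, strictly convex and smooth, and that it has the Kadec-Klee property: $y^k\rightharpoonup y$ and $\|y^k\|\to\|y\|$ together imply $y^k\to y$. We are interested in the inclusion

$$f\in Ax, \tag{1}$$

where $A:X\to2^{X^*}$ is maximal monotone and $f\in X^*$.

Fix a *gauge*, that is, a continuous, strictly increasing, unbounded function $\mu:[0,+\infty)\to[0,+\infty)$ with $\mu(0)=0$. Its duality mapping $J^\mu:X\to X^*$ is determined by

$$\langle J^\mu y,y\rangle=\mu(\|y\|)\,\|y\|,\qquad \|J^\mu y\|_*=\mu(\|y\|). \tag{2}$$

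Suppose that $A$ and $f$ are known only through maximal monotone operators $A^k:X\to 2^{X^*}$ and vectors $f^k\in X^*$. Given positive numbers $\alpha_k$, one approximates a solution of (1) by

$$x^k=(A^k+\alpha_kJ^\mu)^{-1}f^k. \tag{3}$$

The main result of Alber, Butnariu and Kassay [2, Theorem 2.4 and Corollary 2.5] says that, if (1) is solvable and $\alpha_k\to0$, then $x^k$ converges strongly to the minimal norm solution $\bar x$. It requires a Mosco type condition on the data and a residual condition at every solution, both recalled in Subsection 2.1, as well as at least linear growth of $\mu$.

Our purpose is to give a simpler proof of this result. Theorem 2.2 below covers both of its versions at once, for an arbitrary gauge and with the residual condition imposed at $\bar x$ alone. Corollary 2.3 is the original statement. No result of [2] is used. In Section 3 we identify the steps that have been removed and show that the auxiliary weak convergence theorem of [2] follows from the same estimate.

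The plan of the proof is classical. For exact data the method goes back to Browder [6] and Cruceanu [9]; see also Kido [10] and, for a recent presentation in Hilbert spaces, [11, Lemma 3.2]. In that case monotonicity gives $\|x^k\|\le\|\bar x\|$, and weak compactness and the Kadec-Klee property finish the argument. The second half of our proof is this classical ending. For inexact data and $\mu(t)=t$, it is standard to bound $\|x^k\|$ by solving a quadratic inequality (see [5, Chapter 2]), but that computation depends on the form of the gauge. Related theorems concern Hausdorff type perturbations [3], Mosco approximations of constraint sets [4], and resolvents generated by totally convex Legendre functions [7].

The closest work is [2] itself, which contains the only proof of the full theorem known to us. Our estimate is a form of the inequality displayed after [2, (15)], used there only to rule out $\|x^k\|\to\infty$ along a subsequence. What we add is elementary: applied at a finite radius $r>\|\bar x\|$, the same inequality gives the sharp bound $\limsup_k\|x^k\|\le\|\bar x\|$ at the outset. After that, the perturbed problem needs no more work than the exact one.

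## 2. STRONG CONVERGENCE OF THE REGULARIZED SOLUTIONS

**2.1** Two standard facts give meaning to the statement of the theorem.

First, if $B:X\to2^{X^*}$ is maximal monotone, $\alpha>0$ and $g\in X^*$, then $g\in Bx+\alpha J^\mu x$ has exactly one solution. Existence is the classical surjectivity theorem (see [8], and [1, Theorem 1.1] for an arbitrary gauge). Uniqueness holds because $J^\mu$ is strictly monotone on a strictly convex space. As in [2], this fact serves only to define (3).

Second, by maximality,

$$A^{-1}f=\bigcap_{(y,g)\in \operatorname{Graph}(A)}\{x\in X:\langle f-g,x-y\rangle\ge0\},$$

so the solution set of (1) is closed and convex. If it is nonempty, it has a unique element $\bar x$ of minimal norm, since $X$ is reflexive and strictly convex.

We now recall the hypotheses of [2]. The set $w\text{-}\overline{\lim}\operatorname{Graph}(A^k)$ consists of the pairs $(y,g)$ for which there are indices $i_0<i_1<\cdots$ and pairs $(y^k,g^k)\in\operatorname{Graph}(A^{i_k})$ with $y^k\rightharpoonup y$ and $g^k\rightharpoonup g$. The set $ws\text{-}\overline{\lim}\operatorname{Graph}(A^k)$ is defined in the same way, with $g^k\to g$ instead. The data are required to satisfy one of the following two conditions.

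**Condition (W).** $f^k\rightharpoonup f$ *and* $w\text{-}\overline{\lim}\operatorname{Graph}(A^k)\subseteq\operatorname{Graph}(A)$.

**Condition (S).** $f^k\to f$ *and* $ws\text{-}\overline{\lim}\operatorname{Graph}(A^k)\subseteq\operatorname{Graph}(A)$.

We say that the *residual condition* holds at $v\in X$ if there are $v^k\in X$ and $e^k\in X^*$ such that

$$f^k+\alpha_ke^k\in A^kv^k\ \text{ for all } k\in\mathbb N,\qquad v^k\to v,\qquad e^k\to0. \tag{4}$$

In the notation of [2, (17)], this says that $0\in s\text{-}\underline{\lim}\ \alpha_k^{-1}[A^kv^k-f^k]$ for some sequence $v^k\to v$.

**2.2** We can now state and prove the main result.

**Theorem.** *Let $A$ and $A^k$, $k\in\mathbb N$, be maximal monotone, let $\mu$ be any gauge, and let $0<\alpha_k\to0$. Assume that (1) is solvable, that (W) or (S) holds, and that the residual condition holds at the minimal norm solution $\bar x$. Then the sequence (3) is well defined and $x^k\to\bar x$.*

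**Proof.** By Subsection 2.1, $x^k$ is well defined and $h^k:=f^k-\alpha_kJ^\mu x^k\in A^kx^k$. Take $v^k\to\bar x$ and $e^k\to0$ as in (4), and fix $r>\|\bar x\|$. If $\|v^k\|\le r\le\|x^k\|$, then

$$\mu(\|x^k\|)\big(\|x^k\|-\|v^k\|\big)\le\langle J^\mu x^k,x^k-v^k\rangle\le\langle e^k,v^k-x^k\rangle\le2\|e^k\|_*\|x^k\|.$$

The first inequality comes from (2). The second is the monotonicity of $A^k$ for the pairs $(x^k,h^k)$ and $(v^k,f^k+\alpha_ke^k)$. Dividing by $\|x^k\|$ and using $\|x^k\|\ge r$, we get

$$\mu(r)\left(1-\frac{\|v^k\|}{r}\right)\le2\|e^k\|_*. \tag{5}$$

For all large $k$ we have $\|v^k\|\le r$, while (5) is false, because its left side has a positive limit and its right side tends to zero. Hence $\|x^k\|<r$ for all large $k$. Since $r>\|\bar x\|$ was arbitrary,

$$\limsup_{k\to\infty}\|x^k\|\le\|\bar x\|. \tag{6}$$

In particular $\{x^k\}_{k\in\mathbb N}$ is bounded, so $\|h^k-f^k\|_*=\alpha_k\mu(\|x^k\|)\to0$. Thus $h^k$ converges to $f$, weakly under (W) and strongly under (S). By reflexivity, every subsequence of $\{x^k\}_{k\in\mathbb N}$ has a further subsequence $x^{i_k}\rightharpoonup x$. The graph inclusion in (W) or (S), applied to $(x^{i_k},h^{i_k})$, gives $f\in Ax$. The minimality of $\bar x$, the weak lower semicontinuity of the norm and (6) now yield

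$$\|\bar x\|\le\|x\|\le\liminf_{k\to\infty}\|x^{i_k}\|\le\limsup_{k\to\infty}\|x^{i_k}\|\le\|\bar x\|.$$

Therefore $x=\bar x$ and $\|x^{i_k}\|\to\|\bar x\|$, and the Kadec-Klee property gives $x^{i_k}\to\bar x$. As the initial subsequence was arbitrary, $x^k\to\bar x$. $\square$

**2.3** The next statement is [2, Theorem 2.4] in case (W) and [2, Corollary 2.5] in case (S), except that the standing assumption $\lim_{t\to\infty}\mu(t)/t>0$ of [2, (11)] is omitted.

**Corollary.** *Let $A$ and $A^k$, $k\in\mathbb N$, be maximal monotone and let $0<\alpha_k\to0$. Assume that (1) is solvable, that (W) or (S) holds, and that the residual condition holds at every $v\in A^{-1}f$. Then the sequence (3) is well defined and converges strongly to the minimal norm solution of (1).*

**Proof.** The residual condition holds in particular at $\bar x$, so Theorem 2.2 applies. $\square$

The hypotheses of Theorem 2.2 are strictly weaker than those of the corollary. For example, take $X=\mathbb R$, $A=0$, $f^k=f=0$ and $A^kx=\alpha_kx$. Both (W) and (S) hold, and every real number solves (1). However, (4) forces $e^k=v^k$, so the residual condition holds at $\bar x=0$ and nowhere else.

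Omitting the growth assumption admits the gauges $\mu(t)=t^{p-1}$ with $1<p<2$, which occur in the $\ell^p$ example of [2, Subsection 3.7].

## 3. RELATION TO THE ORIGINAL ARGUMENT

**3.1** The proof in [2] passes to the limit in the monotonicity inequality three times.

(a) A preliminary theorem proves that $\{x^k\}_{k\in\mathbb N}$ is bounded, by contradiction along a subsequence whose norms tend to infinity. Boundedness is needed later to make the error term $\langle e^k,v^k-x^k\rangle$ tend to zero.

(b) Each weak accumulation point $x$ is compared with every solution, along a further subsequence. This step divides by $\mu(\|x^k\|)$, so the cases $x=0$ and $x\neq0$ are treated separately.

(c) Once weak convergence is known, convergence of the norms is proved along new subsequences. The cases of a zero and a positive limit are again treated separately.

Inequality (5) replaces all three passages, because $x^k$ does not occur in it. Division by $\|x^k\|$ bounds the error term by $2\|e^k\|_*$ however large $x^k$ is, which removes the need for (a). The restriction to $\|x^k\|\ge r>0$ keeps the gauge away from zero even when $\bar x=0$, which removes both case distinctions. Finally, (6) is known before any subsequence is chosen, so a single chain of inequalities identifies the weak limit and gives convergence of the norms.

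**3.2** The preliminary results [2, Theorem 2.2 and Corollary 2.3] are not needed above. They have an interest of their own, since they do not presuppose solvability. They too follow from (5), now with a large radius.

**Proposition.** *Let $A$ and $A^k$, $k\in\mathbb N$, be maximal monotone and let $\alpha_k>0$. Suppose that, for some bounded sequence $\{v^k\}_{k\in\mathbb N}$ in $X$, the numbers $\alpha_k^{-1}\operatorname{dist}(f^k,A^kv^k)$ are bounded. Then the sequence (3) is bounded. If, moreover, $\alpha_k\to0$ and (W) or (S) holds, then (1) is solvable and every weak accumulation point of (3) solves it.*

**Proof.** Choose $M>0$ and $e^k\in X^*$ such that $f^k+\alpha_ke^k\in A^kv^k$, $\|v^k\|\le M$ and $\|e^k\|_*\le M$ for all $k$. Take $r\ge2M$ with $\mu(r)>4M$. If $\|x^k\|\ge r$, the computation leading to (5) applies unchanged and gives $\mu(r)/2\le2M$, which is false. So $\|x^k\|<r$ for all $k$, and weak accumulation points exist by reflexivity.

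If $\alpha_k\to0$, the vectors $h^k=f^k-\alpha_kJ^\mu x^k\in A^kx^k$ satisfy $\|h^k-f^k\|_*\le\alpha_k\mu(r)\to0$. Either (W) or (S) then gives $f\in Ax$ for every weak accumulation point $x$. $\square$
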